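# ON THE INVARIANCE OF MANIFEST CONDITIONAL DISTRIBUTIONS IN THE ABSENCE OF MEASUREMENT BIAS

Claude

*Autonomous unpublished manuscript*

Suppose that manifest variables $Y$ and $Z$ are jointly unbiased measures of a latent variable $W$. The main theorem of Meredith and Millsap (1992) states exactly when the conditional distribution of $Y$ given $Z$ is then the same in all selected subpopulations. Both directions of this theorem are obtained here from one identity that follows from the definitions. The Fundamental Lemma of Measurement Invariance, on which the original proof depends, is not used and is recovered as a special case. A three-item test shows that a further assertion of that paper, that local independence of $Y$ and $Z$ rules out invariance, is false as stated. Valid versions are proved under a monotone likelihood ratio condition and for dichotomous $W$.

Key words: measurement invariance, differential item functioning, selection, Bayes sufficiency, local independence.

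## Introduction

Studies of differential item functioning (DIF) usually compare groups on an item score $Y$ after matching examinees on a test score $Z$. The question of interest, however, is whether the groups would differ after matching on the ability $W$. Holland and Thayer (1988) showed that unbiased Rasch items display no DIF when $Z$ is the total score including $Y$. Zwick (1990) showed that this does not extend to monotone item response models in general.

Meredith and Millsap (1992; hereafter MM) treated the problem without a parametric model, and applications were discussed by Millsap and Meredith (1992). MM Theorem 2 gives a necessary and sufficient condition for unbiased measures to show no group differences after matching on $Z$. We take this to be their main theorem, since it is their general characterization of the link between the two kinds of invariance. The only earlier proof of the full equivalence known to us is the original. It first translates each kind of invariance into conditional independence, by the Fundamental Lemma (MM Theorem 1) and its corollary, and then argues necessity and sufficiency separately.

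In this paper we prove the theorem by a single application of the law of total probability, with no preliminary lemma and no added assumption. We then derive the Fundamental Lemma from it, and examine the consequences that MM drew for locally independent measures.

## Preliminary Definitions

As in MM, the variables $Y$, $Z$, $W$, and the demographic variable $V$ may be multivariate and have finitely many values. These values are denoted $y_g$, $z_h$, $w_i$ $(i=1,\dots,n)$, and $v_j$ $(j=1,\dots,p)$. Values with probability zero in the parent population are omitted. Let $P$ be the $n\times p$ matrix with elements $\operatorname{pr}(w_i,v_j)$.

A *selection function* is a nonzero vector $\pi\in[0,1]^p$. An individual with $V=v_j$ is included in the corresponding subpopulation with probability $\pi_j$, whatever the values of the other variables. If $S$ denotes the event of inclusion, then

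$$
\operatorname{pr}(w_i,S)=\sum_j \operatorname{pr}(w_i,v_j)\pi_j=(P\pi)_i. \tag{1}
$$

The conditional distribution of a variable $A$ given a variable $B$ is *invariant* if $\operatorname{pr}(a\mid b,S)=\operatorname{pr}(a\mid b)$ for all $\pi,a,b$ with $\operatorname{pr}(b,S)>0$. We use this definition with the denominator cleared:

$$
\operatorname{pr}(a,b,S)=\operatorname{pr}(a\mid b)\operatorname{pr}(b,S)\qquad\text{for all }\pi,a,b. \tag{2}
$$

No exception is needed for $\operatorname{pr}(b,S)=0$, because both sides of (2) then vanish. *Measurement invariance* of $\{Y,Z\}$ is the case $A=\{Y,Z\}$, $B=W$ (MM; see also Mellenbergh, 1989).

MM also make three standing assumptions: $\{Y,Z\}$ and $W$ are dependent, $V$ and $W$ are dependent, and no realization of $\{Y,Z\}$ determines $W$. The next section requires none of these.

## The Basic Theorem

Let $p_{gh}$ and $p_h$ be the $n\times1$ vectors with elements $\operatorname{pr}(y_g,z_h\mid w_i)$ and $\operatorname{pr}(z_h\mid w_i)$, and let $c_{gh}=\operatorname{pr}(y_g\mid z_h)$.

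**Theorem 1 (MM Theorem 2).** Let $\{Y,Z\}$ be measurement invariant. For the conditional distribution of $Y$ given $Z$ to be invariant, it is necessary and sufficient that, for all $g,h$,

$$
p_{gh}=c_{gh}p_h+e_{gh}\quad\text{with}\quad e_{gh}'P=0'.
$$

**Proof.** The first equation defines $e_{gh}$. By measurement invariance, selection does not change the distribution of $\{Y,Z\}$ given $W$. Conditioning on $W$ and using (1) therefore gives

$$
\begin{aligned}
\operatorname{pr}(y_g,z_h,S)-c_{gh}\operatorname{pr}(z_h,S)
&=\sum_i\big[\operatorname{pr}(y_g,z_h\mid w_i)-c_{gh}\operatorname{pr}(z_h\mid w_i)\big]\operatorname{pr}(w_i,S)\\
&=e_{gh}'P\pi .
\end{aligned}\tag{3}
$$

By (2), invariance of $Y$ given $Z$ means that the left side is zero for all $g,h,\pi$. The right side is zero for all $\pi$ if and only if $e_{gh}'P=0'$, because every coordinate vector is a selection function. $\square$

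This is the whole proof. Its ingredients appear in ratio form in MM's equations (12) and (13), where they rest on the Fundamental Lemma. The simplification is to take them directly from the definition and to form a difference rather than a ratio. The difference is linear in $\pi$, so both implications follow at once. The left side of (3) is $\operatorname{pr}(z_h)$ times the conditional covariance, given $z_h$, of the indicators of $Y=y_g$ and $S$. Expressing the effect of selection as a covariance is a familiar device in genetics (Price, 1970) and in survey sampling (Bethlehem, 1988).

MM call $Z$ *Bayes sufficient* for $W$ when

$$
\operatorname{pr}(y_g,z_h\mid w_i)=\operatorname{pr}(y_g\mid z_h)\operatorname{pr}(z_h\mid w_i)\qquad\text{for all }g,h,i,
$$

that is, when $Y$ and $W$ are independent given $Z$.

**Corollary 1.1 (MM Corollaries 2.2 and 2.3).** Let $\{Y,Z\}$ be measurement invariant. Bayes sufficiency of $Z$ implies invariance of $Y$ given $Z$. The converse holds if $P$ has rank $n$.

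**Proof.** Bayes sufficiency says that every $e_{gh}$ is zero. This implies $e_{gh}'P=0'$, and is equivalent to it when $P$ has rank $n$. $\square$

Nothing so far requires $W$ to be latent or distinct from $V$. Choosing $W=V$ yields the two results that MM proved first.

**Corollary 1.2 (MM Theorem 1 and MM Corollary 1.1).** For finite-valued $A$ and $B$, the conditional distribution of $A$ given $B$ is invariant if and only if $A$ and $V$ are independent given $B$.

**Proof.** Apply Corollary 1.1 with $(Y,Z,W)=(A,B,V)$. Measurement invariance holds automatically, since inclusion is independent of $\{A,B\}$ given $V$. The matrix $P$ is diagonal with positive diagonal, so it has full rank. Bayes sufficiency of $B$ for $V$ is the stated independence. $\square$

The Fundamental Lemma is the case $A=\{Y,Z\}$, $B=W$, and its corollary is the case $A=Y$, $B=Z$.

## Invariance Without Bayes Sufficiency

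### Local Independence

MM Theorem 4 asserts that $Y$ given $Z$ cannot be invariant if the three standing assumptions hold and, in addition,

i. $\operatorname{pr}(y_g,z_h\mid w_i,v_j)=\operatorname{pr}(y_g\mid w_i)\operatorname{pr}(z_h\mid w_i)$, so that $Y$ and $Z$ are unbiased and locally independent;

ii. the distribution of $W$ given $z_h,v_j$ is nondegenerate for some $h,j$; and

iii. for some $g$, $\operatorname{pr}(y_g\mid z_h)$ takes at least three distinct values.

The assertion fails even for a monotone unidimensional test given to stochastically ordered groups.

**Theorem 2.** There is a model satisfying the standing assumptions and (i) through (iii) in which $Y$ given $Z$ is invariant. In this model $Y$ is a dichotomous item, $Z$ is the sum of two other dichotomous items, all item response functions are strictly increasing, and the two groups differ by a shift in $W$.

**Proof.** Let $W$ be uniform on $\{1,2,3,4\}$, with $V=0$ when $W$ is odd and $V=1$ when $W$ is even. Ability in the second group is distributed as ability in the first group plus one. Let $Y,X_1,X_2$ be independent given $W$, with the response functions below, and put $Z=X_1+X_2$.

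| $w$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\operatorname{pr}(Y=1\mid w)$ | 1/8 | 2/8 | 6/8 | 7/8 |
| $\operatorname{pr}(X_1=1\mid w)$ | 0 | 1/3 | 1/2 | 2/3 |
| $\operatorname{pr}(X_2=1\mid w)$ | 1/3 | 1/2 | 2/3 | 1 |
| $\operatorname{pr}(Z=0\mid w)$ | 4/6 | 2/6 | 1/6 | 0 |
| $\operatorname{pr}(Z=1\mid w)$ | 2/6 | 3/6 | 3/6 | 2/6 |
| $\operatorname{pr}(Z=2\mid w)$ | 0 | 1/6 | 2/6 | 4/6 |

Bayes' rule gives the following values of $8\operatorname{pr}(Y=1\mid z,v)$.

| | $V=0$ | $V=1$ |
|---|---|---|
| $Z=0$ | $(4\cdot1+1\cdot6)/5=2$ | $(2\cdot2+0\cdot7)/2=2$ |
| $Z=1$ | $(2\cdot1+3\cdot6)/5=4$ | $(3\cdot2+2\cdot7)/5=4$ |
| $Z=2$ | $(0\cdot1+2\cdot6)/2=6$ | $(1\cdot2+4\cdot7)/5=6$ |

The columns agree, so $Y$ given $Z$ is invariant by Corollary 1.2.

Condition (i) holds by construction, (ii) holds at $Z=1$ in either group, and (iii) holds with the values $1/4$, $1/2$, $3/4$. Both $Y$ and $V$ depend on $W$. Each realization of $\{Y,Z\}$ leaves at least three values of $W$ possible, so the standing assumptions hold as well. $\square$

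The error in MM's argument is the claim that their equation (35) cannot hold, with nonzero terms, for more than two values of $h$. By their (33) and (34), its two terms are $c_{gh^*}-c_{gh}$ and $c_{gh}-c_{gh^*}$. These sum to zero for every pair $h,h^*$, so no contradiction arises.

### Stochastic Ordering

The example does not conflict with MM Theorem 5, which concerns ordering *after* conditioning on $Z$. Ordinary stochastic order need not survive conditioning (see Whitt, 1980). Likelihood ratio order does survive it when $Z$ is unbiased, as shown in MM Theorem 6 and, in a true score setting, by Zwick (1990). The resulting failure of invariance can also be read from one formula. The argument is the classical pairing used for Chebyshev's inequality on similarly ordered sequences (Hardy, Littlewood, & Pólya, 1952, sec. 2.17).

Let $a_i$ and $b_i$ be the probabilities of $w_i$ in subpopulations selected by $\pi$ and $\theta$. Fix a real function $\Phi(Y)$ and a value $z$ having positive probability in both subpopulations. Put $\ell_i=\operatorname{pr}(z\mid w_i)$, retain only the indices with $\ell_i>0$, and let $t_i=E[\Phi(Y)\mid z,w_i]$.

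**Theorem 3.** If $\{Y,Z\}$ is measurement invariant, then

$$
E[\Phi(Y)\mid z,\theta]-E[\Phi(Y)\mid z,\pi]
=\frac{\sum_{i<k}\ell_i\ell_k\,(a_ib_k-a_kb_i)(t_k-t_i)}{\big(\sum_i a_i\ell_i\big)\big(\sum_k b_k\ell_k\big)}. \tag{4}
$$

In particular, suppose that for all $i<k$ we have $t_k\ge t_i$ and $a_ib_k\ge a_kb_i$ (monotone likelihood ratio), and that both inequalities are strict for some one pair. Then (4) is positive, and $Y$ given $Z$ is not invariant.

**Proof.** By measurement invariance, the two expectations are $\sum_k b_k\ell_kt_k/\sum_k b_k\ell_k$ and $\sum_i a_i\ell_it_i/\sum_i a_i\ell_i$. Over a common denominator, their difference has numerator $\sum_{i,k}a_ib_k\ell_i\ell_k(t_k-t_i)$. Pairing the terms $(i,k)$ and $(k,i)$ gives (4). Under the ordering conditions, every term in (4) is nonnegative and at least one is positive. $\square$

With two latent classes no ordering assumption is needed.

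**Corollary 3.1.** MM Theorem 4 is true when $W$ has only two values.

**Proof.** Condition (i) and Corollary 1.2 give measurement invariance. Since $V$ and $W$ are dependent, two values of $V$ have different latent distributions $a$ and $b$, and then $a_1b_2-a_2b_1=a_1-b_1\ne0$. By (ii), some $z$ has $\ell_1\ell_2>0$, and this $z$ has positive probability in both groups.

Let $\Phi$ be the indicator of the value $y_g$ in (iii). By (i), $t_i=\operatorname{pr}(y_g\mid w_i)$, and each $\operatorname{pr}(y_g\mid z_h)$ is a weighted average of $t_1$ and $t_2$. Hence (iii) forces $t_1\neq t_2$, and the single term in (4) is nonzero. $\square$

## Discussion

The original proof of MM Theorem 2 is elementary, and the gain here is one of economy. Two preliminary equivalences and two separate implications are replaced by identity (3). The preliminary equivalences then follow by setting $W=V$.

The failure of MM Theorem 4 does not overturn the practical warning of that paper. By Theorem 3, matching on a fallible score produces apparent DIF in unbiased items under common ordering conditions. Local independence alone does not force this outcome, because the terms in (4) may cancel. Theorem 1 states exactly when they do so for every function of $Y$, every score, and every pair of subpopulations.
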